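# Nash Equilibria and No-Regret Learning in Typical Games with Many Players

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize the Nash equilibria and the outcomes of no-regret learning in random games with many players. The model is a population game in which every entry of the cost table receives independent noise. It includes uniformly random games and noisy congestion games with small agents.

Although information is complete, the Nash equilibria are governed by quantal response. With Gaussian noise of size σ, every Nash equilibrium is close to a quantal response equilibrium with some noise level in [0, σ]. Conversely, every quantal response equilibrium with level in (0, σ] is close to an exact Nash equilibrium. The costs that learning can reach are given by an entropy inequality, for unlimited play and for every exponential horizon. Throughout the model, best case learning beats all Nash equilibria by a constant, and worst case learning loses to all of them by a constant. For uniformly random games with two strategies, the value of learning tends to 1.80… and the price of learning to 1.46….

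**Keywords**

Random games; No-regret learning; Quantal response; Correlated equilibria

## 1. INTRODUCTION

Nash equilibrium and no-regret learning are two standard predictions for a system of selfish agents. They are usually compared through worst case guarantees over a class of games. Such guarantees do not say whether the two predictions agree on an ordinary member of the class.

Monnot and Piliouras [13] introduced two ratios for this purpose. The *value of learning* (VoL) divides the social cost of the best Nash equilibrium by that of the best learning outcome. The *price of learning* (PoL) divides the cost of the worst learning outcome by that of the worst Nash equilibrium. They showed that the distinction disappears in congestion games with many small agents. They also sampled small uniformly random games, found that most ratios are near one, and pointed out that the gaps in typical games are not understood.

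The main difficulty is on the Nash side. The expected number of mixed equilibria is very large [12], so a direct union bound is of little use. To find the best and the worst equilibrium one has to control all of them, and also construct exact equilibria of prescribed quality.

**Our results.** We settle the question for games with many players, in a model that contains both settings of [13]. We start from a population game and add independent noise to the cost of each player at each strategy profile.

We first describe the Nash equilibria. When a few players randomize, they average the noise seen by everybody else. We show that every equilibrium is close to a quantal response equilibrium for such an averaged noise (Theorem 2). Conversely, every quantal response equilibrium for a noise averaged by finitely many players is approached by exact Nash equilibria (Theorem 3). This needs no stability or regularity assumption. A bounded number of players thus selects the aggregate behavior of the whole population.

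We then compute the limiting cost ranges of correlated and coarse correlated equilibria (Theorem 4). We also determine which costs $N$ learners can reach in $e^{rN}$ rounds, for every $r>0$ (Theorem 5).

Finally, we compare the two descriptions. The Nash costs always lie strictly inside the range of learning, even in noisy congestion games (Theorem 6). For costs uniform on $[0,1]$ and two strategies, the Nash costs per player fill $[1/3,1/2]$, while learning fills approximately $[0.185,0.732]$ and reaches the social optimum. As the number of strategies grows, the limiting VoL tends to $e$ and the limiting PoL to 1 (Theorem 7).

## 2. RELATED WORK

The ratios VoL and PoL are coarse analogues of the mediation value [2] and the price of mediation [4]. No-regret play approaches the set of coarse correlated equilibria [18], and [13] shows that each such equilibrium can be approached. The collapse of equilibrium notions for small agents is studied in [3, 9, 13].

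The closest result on random games is due to Quattropani and Scarsini [15]. For independent payoffs and two strategies per player, they find the limiting welfare of the optimum and of the best and worst *pure* equilibria. Pure equilibria are also the subject of [1, 16]. With continuous independent payoffs, they fail to exist with probability tending to $1/e$. McLennan [12] computes the expected number of mixed equilibria. We know of no earlier determination of the extreme welfare of mixed or correlated equilibria with many players. Rudov, Sandomirskiy and Yariv [17] show that a Nash equilibrium with enough randomizing players can generically be improved by correlation. Our gap is of constant size per player and holds against all equilibria at once.

Quantal response equilibria [11] are equilibria of games with private shocks, in the tradition of Harsanyi [7]. Large games with one random type per player are studied in [10]. Here the shocks are public and change with the whole profile, which makes the noise level endogenous.

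We borrow three tools. The description of choice probabilities as a gradient is standard [8]. Our sampling argument adapts Maurey's empirical method [14]. The balance between entropy and large deviations in Section 6 is that of the random energy model [6].

## 3. PRELIMINARIES

Fix $K\ge1$ and $m\ge2$. There are $N$ players, divided equally into $K$ populations. Population $\theta$ has a set $A_\theta$ of $m$ strategies. These sets are disjoint, their union is $A$, and $a\sim b$ means that $a$ and $b$ belong to the same set.

The *state* $x(s)$ of a profile $s$ lists the fraction of all players using each strategy. It lies in $X=\{x\ge0:\sum_{a\in A_\theta}x_a=1/K\text{ for all }\theta\}$. For a mixed profile $p$, let $x(p)$ be the expected state.

**Definition 1.** Given a Lipschitz map $g:X\to\mathbb R^A$ and a law $F$, the *random game* has costs
$$c_i(s)=g_{s_i}(x(s))+\xi_i(s),$$
where all $\xi_i(s)$ are independent with law $F$. The social cost is $C(s)=\frac1N\sum_i c_i(s)$.

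We assume the following throughout.

- **(A1)** $F$ has mean zero and $\Lambda(\lambda):=\log\mathbb E e^{\lambda\xi}\le\sigma^2\lambda^2/2$. It has a bounded density $f$, positive and continuous on an open interval $J$ and zero elsewhere.
- **(A2)** For each $x$ and $\theta$ there is $\kappa$ with $\kappa-g_b(x)\in J$ for all $b\in A_\theta$.

Assumption (A2) says that noise can make any strategy the cheapest. It is automatic for Gaussian noise and for constant $g$. Uniformly random games have $g\equiv1/2$ and $F$ uniform on $(-1/2,1/2)$. We write *whp* for "with probability tending to one as $N\to\infty$".

**Definition 2.** For a distribution $\pi$ on profiles and strategies $a,b$ of player $i$, put
$$W^i_{ab}(\pi)=\mathbb E_\pi[\mathbf 1\{s_i=a\}\,c_i(b,s_{-i})].$$
Then $\pi$ is a *correlated equilibrium* (CE) if $W^i_{aa}\le W^i_{ab}$ for all $i,a,b$. It is a *coarse correlated equilibrium* (CCE) if $\sum_aW^i_{aa}\le\sum_aW^i_{ab}$ for all $i,b$. A *Nash equilibrium* (NE) is a CE that is a product distribution.

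The *average regret* of player $i$ in a sequence of play is $\max_b\sum_a(W^i_{aa}-W^i_{ab})$, evaluated at the empirical distribution. Following [13], when the costs involved are positive,
$$\mathrm{VoL}=\frac{\text{best NE}}{\text{best CCE}},\qquad \mathrm{PoL}=\frac{\text{worst CCE}}{\text{worst NE}}.$$

**Definition 3.** For a product distribution $q$ on $[m]^k$, $k\ge0$, the *averaged noise* $F_q$ is the law of $\sum_s q(s)\xi_s$, with independent $\xi_s\sim F$. Let $\mathcal G$ be the weak closure of these laws.

We use four elementary facts.

- **(F1)** By Jensen's inequality, $\mathbb Ee^{\lambda\eta}\le e^{\Lambda(\lambda)}$ for $\eta\sim G\in\mathcal G$. Hence $\mathcal G$ is compact and uniformly subgaussian.
- **(F2)** $F_q$ has variance at most $\sigma^2\|q\|_\infty$ and density at most $\|f\|_\infty/\|q\|_\infty$. Hence each $G\in\mathcal G$ is either the point mass $\delta_0$ or has a bounded density.
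- **(F3)** For fixed $k$, the density of $F_q$ is bounded below on compact subsets of $J$, uniformly in $q$. To see this, confine all the $\xi_s$ except the one of largest weight to a small interval around the target value.
- **(F4)** If $\eta\sim F_q$ and $\vartheta\in[0,1]$, the law of $\vartheta\eta$ is in $\mathcal G$. For $\vartheta>0$, append $\ell$ factors that each give mass $\vartheta^{1/\ell}$ to strategy 1. Apart from a copy of $\vartheta q$, all atoms are at most $1-\vartheta^{1/\ell}$, so their contribution vanishes in $L^2$ as $\ell\to\infty$.

For $y\in\mathbb R^A$ and independent $\eta_b\sim G$, define
$$V_G(y)=\frac1K\sum_\theta\mathbb E\min_{b\in A_\theta}(y_b+\eta_b).$$
This function is concave in $y$ and, by (F1), continuous in $(G,y)$.

**Definition 4.** A state $x$ is a *$G$-equilibrium* with cost $v$ if
$$v=V_G(g(x))\quad\text{and}\quad V_G(g(x)+h)\le v+h\cdot x\ \text{ whenever }\|h\|_\infty\le1.\tag{1}$$
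Let $\mathcal Q$ be the set of such pairs $(x,v)$ over all $G\in\mathcal G$. Let $\mathcal Q_0$ be the set obtained from the laws $F_q$ alone.

If $G$ has a density, the inequality in (1) says that $x=\nabla V_G(g(x))$, that is,
$$Kx_a=\mathbb P\big(a\text{ minimizes }g_b(x)+\eta_b\text{ over }b\sim a\big).$$
This is the quantal response equation. It has a solution by Brouwer's theorem. For $G=F_q$, (A2) and (F3) show that all $x_a$ are positive.

For $G=\delta_0$, condition (1) defines a *Wardrop equilibrium*: only cheapest strategies are used. The set $\mathcal Q$ is compact. If $F=\mathcal N(0,\sigma^2)$, the laws $F_q$ are exactly the $\mathcal N(0,\tau^2)$ with $0<\tau\le\sigma$.

Finally, let $I(u)=\sup_\lambda(\lambda u-\Lambda(\lambda))$. This convex function is smooth on $J$, where the supremum is attained. It is $O(u^2)$ near zero, tends to infinity at the ends of $J$, and is infinite outside $J$. We use the lower bound in Cramér's theorem [5].

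**THEOREM 1.** *For $u\in J$ and $\delta>0$, the mean of $n$ independent samples from $F$ is within $\delta$ of $u$ with probability at least $e^{-nI(u)-o(n)}$.*

## 4. NASH EQUILIBRIA CONVERGING TO QUANTAL RESPONSE EQUILIBRIA

**THEOREM 2.** *For every $\delta>0$, whp every Nash equilibrium $p$ has $(x(p),C(p))$ within distance $\delta$ of $\mathcal Q$.*

The noise relevant at a profile $s$ is the array $\Xi(s)=(\xi_i(b,s_{-i}))_{i,b}$. For a mixed profile put $e(p)=\mathbb E_{s\sim p}\Xi(s)$. We measure arrays by $\|u\|=\frac1N\sum_{i,b}|u_i(b)|$. Two lemmas describe $e(p)$ for all $p$ simultaneously.

**LEMMA 1.** *There is $C_0=C_0(m,\sigma)$ such that the following holds whp for each fixed $\ell$. All $|\xi_i(s)|$ are at most $C_0\sqrt N$, and every set $P$ of at most $\ell$ profiles with Hamming diameter at most $\log N$ satisfies*
$$\Big\|\sum_{s\in P}\Xi(s)\Big\|\le C_0\sqrt{|P|}.$$

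PROOF. The first claim is a union bound. For the second, fix a nonempty $P$. The $mN$ entries of the sum are independent. Within an entry $Y$, each noise variable appears at most $m$ times, so $\mathbb E\exp\big(|Y|/(\sigma\sqrt{m|P|})\big)\le2\sqrt e$. The bound therefore fails with probability at most $(2\sqrt e)^{mN}e^{-C_0N/(\sigma\sqrt m)}$. There are only $m^Ne^{o(N)}$ sets $P$. □

For a mixed profile $p$, let $z_i$ be a most likely strategy of player $i$. Put $t_i=1-p_i(z_i)$ and $t(p)=\sum_it_i$.

**LEMMA 2.** *(a) For every $\delta>0$ there is $L$ such that whp $\|e(p)\|\le\delta$ for all $p$ with $t(p)>L$.*

*(b) For all $L,\delta'>0$ there is $k$ such that whp every $p$ with $t(p)\le L$ admits a set $M$ of at most $k$ players with*
$$\|e(p)-\vartheta\,e(p_M,z_{-M})\|\le\delta',\qquad\vartheta=\prod_{i\notin M}p_i(z_i).$$

PROOF. Work on the event of Lemma 1.

(a) Choose a set of players whose $t_i$ sum to a number in $(L,L+1]$. Draw profiles $s^1,\dots,s^\ell$ from $p$, independently on this set and with one common draw outside it. Two of them coincide with probability at most $e^{-L}$. By Markov's inequality, their diameter is at most $\log N$ with probability $1-o(1)$. Since $e(p)=\mathbb E\frac1\ell\sum_j\Xi(s^j)$, and $\|\Xi(s)\|\le C_0$ for every $s$,
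$$\|e(p)\|\le C_0\big(\ell^{-1/2}+\ell^2e^{-L}+o(1)\big).$$
Choose $\ell$ large and then $L$ large.

(b) Let $M=\{i:t_i>\tau\}$, so $|M|\le L/\tau$. Draw $\ell$ independent profiles from $p$, and keep those that differ from $z$ outside $M$. The array to be bounded is the expectation of $\frac1\ell\sum_{\text{kept}}\Xi(s^j)$. Any profile that could be kept has probability at most $\tau$, and the expected distance of a draw from $z$ is at most $L$. The same reasoning gives the bound $C_0(\ell^{-1/2}+\ell^2\tau+o(1))$. Choose $\ell$ large and then $\tau$ small. □

PROOF OF THEOREM 2. For an array $u$, put $\hat V_u(y)=\frac1N\sum_i\min_b(y_b+u_i(b))$, where $b$ ranges over the strategies of $i$. Then $|\hat V_u-\hat V_{u'}|\le\|u-u'\|$. Let $\mathcal Y=\{y:\|y\|_\infty\le\|g\|_\infty+1\}$. We claim that for every $\delta>0$, whp each NE $p$ admits $G\in\mathcal G$ with
$$\sup_{\mathcal Y}|\hat V_{e(p)}-V_G|\le2\delta.\tag{2}$$

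This suffices. Put $x=x(p)$. As $g$ is Lipschitz, $c_i(b,p_{-i})=g_b(x)+e(p)_i(b)+O(N^{-1/2})$, uniformly in $p$. The Nash conditions give
$$C(p)=\hat V_{e(p)}(g(x))+o(1),\qquad \hat V_{e(p)}(g(x)+h)\le C(p)+h\cdot x+o(1).$$
So $(x,C(p),G)$ satisfies (1) with error at most $3\delta$. By compactness, approximate solutions of (1) approach exact ones as the error tends to zero.

To prove (2), take $L$ from Lemma 2(a). If $t(p)>L$, take $G=\delta_0$.

Suppose that $t(p)\le L$. Apply Lemma 2(b), with $\delta'$ to be chosen, and write $q=p_M$. Since $p_i(z_i)\ge1/m$,
$$\vartheta\|q\|_\infty=\prod_i(1-t_i)\ge e^{-mL}.$$
Round $(\vartheta,q)$ to a finite net of pairs obeying this inequality, changing $\vartheta q$ by at most $\delta'$ in $\ell^1$. Round $g(x(p))$ to a point $y$ of a finite $\delta'$-net. There are polynomially many tuples $(M,\vartheta,q,y)$.

From now on $z$ denotes only the strategies outside $M$. Let $u^z$ be the array $\vartheta e(q,z)$ with the rows of $M$ set to zero. Lemma 1 gives $\|e(p)-u^z\|\le(C_0+2)\delta'$. Put
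$$\rho_i(b;u)=y_b+u_i(b)-\min_{a\sim b}(y_a+u_i(a)).$$
Each $z_i$ is a best response to $p$. Therefore, with $C_1=C_0+5$,
$$\sum_{i\notin M}\rho_i(z_i;u^z)\le C_1\delta'N.\tag{3}$$

Now fix a tuple. For every fixed $z$, the entries of $u^z$ outside $M$ are independent with one law $G$, which does not depend on $z$. By (F4), $G\in\mathcal G$, and its density is at most $\|f\|_\infty e^{mL}$. Call an array $u$ *bad* if $\sup_{\mathcal Y}|\hat V_u-V_G|>\delta$. Subgaussian concentration on a net of $\mathcal Y$ gives $\mathbb P(u^z\text{ bad})\le e^{-\gamma N}$ for large $N$, where $\gamma>0$ does not depend on $\delta'$.

Let $u$ be one array with the common law of the $u^z$. For any $\lambda>0$, the expected number of $z$ that satisfy (3) with $u^z$ bad is at most
$$e^{\lambda C_1\delta'N}\,\mathbb E\Big[\mathbf 1\{u\text{ bad}\}\prod_{i\notin M}\sum_be^{-\lambda\rho_i(b;u)}\Big].$$
Each inner sum lies in $[1,m]$. It exceeds 1 by at most the sum of $e^{-\lambda|y_a+u_i(a)-y_b-u_i(b)|}$ over pairs $a\ne b$. By the density bound, its second moment is at most $1+C_2/\lambda$, with $C_2$ independent of $\delta'$.

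Take $\lambda=1/\sqrt{\delta'}$. Cauchy–Schwarz bounds the expected number by
$$\exp\Big(N\big[(C_1+C_2)\sqrt{\delta'}-\gamma/2\big]\Big).$$
For small $\delta'$ this is exponentially small, so it can be summed over all tuples. Hence whp the array $u^z$ attached to a Nash equilibrium is never bad. Taking also $(C_0+2)\delta'\le\delta$ gives (2). □

## 5. FROM QUANTAL RESPONSE EQUILIBRIA TO EXACT NASH EQUILIBRIA

We now prove the opposite inclusion.

**THEOREM 3.** *For every $\delta>0$, whp each point of $\mathcal Q_0$ is within distance $\delta$ of $(x(p),C(p))$ for some Nash equilibrium $p$. The number of players who randomize in $p$ is bounded independently of $N$.*

PROOF. By passing to a finite net, it is enough to treat one pair $(x,v)$, coming from a product distribution $q^0$ with $k_0$ factors. Put $\varepsilon=N^{-1/2}$. The letter $c$ denotes positive constants independent of $N$. Identify $A_1$ with $[m]$, and take $\kappa$ from (A2) for this population and the state $x$.

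*Step 1: candidates.* Fix a large even number $k>2k_0$ of roles. The first $2k_0$ roles have support $S_j=[m]$, and the others have $S_j=\{1,2\}$. Split the roles into pairs $\{j,\bar j\}$ with equal supports. Let $q^*_j=q^0_j$ for $j\le k_0$, and let $q_j^*$ be the point mass on 1 otherwise. Thus $F_{q^*}=F_{q^0}$.

The space $\prod_j\Delta(S_j)$ has dimension $D\le k+2k_0m$. Let $B$ consist of its points of the form $q_j=(1-\varepsilon)q_j^*+\varepsilon\nu_j$, where $\nu_j\in\Delta(S_j)$ has all entries at least $1/(2m)$. The volume of $B$ is $c\varepsilon^D$.

Fix integers $n_a=Nx_a+O(1)$ that sum to $N/K-k$ on $A_1$ and to $N/K$ on each other $A_\theta$. A *candidate* $\alpha=(M,z)$ consists of:

- a set $M$ of $k$ players of population 1, who take the roles in increasing order;
- a pure profile $z$ of the other players, with counts $n_a$.

Its *cube* is $Q_\alpha=\prod_jS_j\times\{z\}$. On this cube and at its neighbors, the state is $x+O(1/N)$.

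*Step 2: the players in $M$.* Let $c_\alpha$ be the table of their costs $c_j(b,s_{-j})$, for $b\in[m]$ and $s\in Q_\alpha$. For small $\beta>0$, define reference tables
$$c^q_j(b,s_{-j})=\begin{cases}\kappa+\beta\big(\mathbf 1\{s_{\bar j}=b\}-q_{\bar j}(b)\big)&b\in S_j,\\ \kappa+\beta&b\notin S_j.\end{cases}$$
For the table $c^q$, the equations making each $j$ indifferent on $S_j$ form an invertible linear system with solution $q$. At that solution, strategies outside $S_j$ are strictly worse.

The implicit function theorem gives a smooth solution map $\varphi$ from a bounded neighborhood $U$ of $c^{q^*}$ to the affine hull of $\prod_j\Delta(S_j)$. Since $\varphi(c^q)=q$, it is a submersion at $c^{q^*}$. Choose $\beta$ and $U$ so small that unused strategies remain strictly worse and, by (A1) and (A2), the density of $c_\alpha$ is bounded below on $U$ for large $N$. Then
$$\mathbb P\big(c_\alpha\in U,\ \varphi(c_\alpha)\in B\big)\ge c\varepsilon^D.\tag{4}$$

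Let $E_\alpha$ be the event that (4)'s event occurs and all players outside $M$ are best responding at $(\varphi(c_\alpha),z)$. On $E_\alpha$, this profile is an exact NE. Let $Z=\sum_\alpha\mathbf 1\{E_\alpha\}$.

*Step 3: first moment.* Condition on $c_\alpha$, with $q=\varphi(c_\alpha)\in B$. A player $i\notin M$ faces the costs $g_b(x)+O(1/N)+\eta_i(b)$, where the $\eta_i(b)$ are independent with law $F_q$. Let $\pi_a(q)$ be the probability that $a$ is cheapest when the $O(1/N)$ terms are dropped. By (F2), dropping them changes this probability by $O(1/N)$.

The laws $F_q$ and $F_{q^*}$ have bounded densities and can be coupled at $L^1$ distance $O(\varepsilon)$. Replacing the variables one at a time gives $\pi_a(q)=Kx_a+O(\varepsilon)$. Both $(\pi_a(q))$ and $(Kx_a)$ sum to one in each population, and all $x_a$ are positive. So the linear terms cancel in a Taylor expansion, and
$$\sum_an_a\log\frac{\pi_a(q)+O(1/N)}{Kx_a}=O(1+N\varepsilon^2)=O(1).$$
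All players outside $M$ therefore best respond with probability at least $c\prod_a(Kx_a)^{n_a}$.

By Stirling's formula, there are at least $cN^{-Km}\prod_a(Kx_a)^{-n_a}$ choices of $z$. There are at least $cN^k$ choices of $M$. Hence
$$\mathbb EZ\ge cN^{k-D/2-Km},$$
which tends to infinity once $k$ is a sufficiently large constant.

*Step 4: second moment.* Candidates whose cubes are at Hamming distance at least two use disjoint noise variables. Each $\alpha$ has only $O(N^{k+1})$ other candidates $\alpha'=(M',z')$ at smaller distance. For these we show that
$$\mathbb P(E_\alpha\cap E_{\alpha'})\le e^{-c\sqrt N}\,\mathbb P(E_\alpha).\tag{5}$$
Condition on all the noise of the players in $M\cup M'$. We may assume that both events in (4) occur, with solutions $q,q'\in B$.

First, some $s'\in Q_{\alpha'}\setminus Q_\alpha$ has weight $q'(s')\ge c\varepsilon$. Indeed, take a heaviest vertex of $Q_{\alpha'}$. If it lies outside $Q_\alpha$, we are done. Otherwise $M'\ne M$, and we change the strategy of one player in $M'\setminus M$ within her support.

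Consider a player $i\notin M\cup M'$ of population 1 with $z_i=z'_i$. This last condition excludes at most one player. Her variables $\xi_i(b,s_{-i})$, for $b\in[m]$ and $s\in Q_\alpha\cup Q_{\alpha'}$, are independent. Thus her two averaged noise vectors $(\eta,\eta')$ have a joint law that does not depend on $i$. Let $a_1$ and $a_2$ minimize $g(x)+\eta$ and $g(x)+\eta'$ respectively. We claim that
$$\mathbb P(a_1\ne a_2)\ge c\varepsilon.\tag{6}$$

Resample the single variable $\xi_i(1,s'_{-i})$. This leaves $a_1$ unchanged and turns $a_2$ into $\tilde a_2$, so $2\mathbb P(a_1\ne a_2)\ge\mathbb P(a_2\ne\tilde a_2)$. Write $Y_b=g_b(x)+\eta'_b$, and let $\tilde Y_1$ be the resampled value of $Y_1$. Fix a small constant $d>0$. By confining each of the boundedly many noise variables to a suitable interval, we see that with probability at least $c$:

- $Y_1,\tilde Y_1\in[\kappa-d,\kappa+d]$ and $|Y_1-\tilde Y_1|\ge d\,q'(s')$;
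- $Y_b>\kappa+d$ for all $b\ge3$.

By (F3), the independent variable $Y_2$ then falls between $Y_1$ and $\tilde Y_1$ with probability at least $c\,q'(s')$. In that case $a_2\ne\tilde a_2$. This proves (6).

By (6), some strategy $a$ has $\mathbb P(a_1=a,\ a_2\ne a)\ge c\varepsilon$. At least $cN$ of the players considered have $z_i=a$. For each of them, the probability of best responding in both candidates is at most $1-c\varepsilon$ times the probability of doing so in $\alpha$. Here the $O(1/N)$ errors are negligible compared with $\varepsilon$. Independence across players gives (5).

It follows that $\operatorname{Var}Z\le(1+o(1))\mathbb EZ$. Hence $Z/\mathbb EZ\to1$ in probability.

*Step 5: cost.* Every equilibrium found has state $x+O(1/N)$. Given $c_\alpha$ and $E_\alpha$, the costs of the players outside $M$ are independent, have bounded variances, and have means averaging to $v+o(1)$. The costs in $M$ are bounded. By Chebyshev's inequality, the expected number of successful candidates whose cost differs from $v$ by more than $\delta/2$ is $o(\mathbb EZ)$. So whp some successful candidate has the required cost. □

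The two inclusions meet in the following cases. Sets converge in probability, in the Hausdorff distance.

**PROPOSITION 1.** *(a) Let $F=\mathcal N(0,\sigma^2)$. Suppose that every Wardrop equilibrium is a limit of $\mathcal N(0,\tau^2)$-equilibria with $\tau\to0$, as is the case when it is unique. Then the set of pairs $(x(p),C(p))$ over all NE converges to $\mathcal Q$.*

*(b) Let $g$ be a congestion game with nondecreasing latencies. For each $G\in\mathcal G$, all $G$-equilibria have the same cost $v_G$. The set of Nash costs converges to $\{v_G:G\in\mathcal G\}$.*

PROOF. Limits of solutions of (1) are solutions of (1). This shows that a unique Wardrop equilibrium satisfies the hypothesis in (a). Under that hypothesis $\mathcal Q$ is the closure of $\mathcal Q_0$, so Theorems 2 and 3 apply.

For (b), let $x,x'$ be $G$-equilibria. Concavity of $V_G$ gives $(x-x')\cdot(g(x)-g(x'))\le0$. Up to a positive factor, this is the sum over resources of the load difference times the latency difference. Each term is nonnegative, so all latencies agree. Thus $g(x)=g(x')$ and the costs agree. By compactness $v_G$ is continuous in $G$, and the laws $F_q$ are dense in $\mathcal G$. □

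## 6. THE RANGE OF NO-REGRET LEARNING

### 6.1 Correlated and coarse correlated equilibria

For a profile $s$ and $a\sim b$, put $w_{ab}(s)=\frac1N\sum_{i:s_i=a}\xi_i(b,s_{-i})$. Define the entropy and the rate by
$$H(x)=-\sum_ax_a\log(Kx_a),\qquad R(x,w)=\sup_\lambda\sum_{a\sim b}\big(\lambda_{ab}w_{ab}-x_a\Lambda(\lambda_{ab})\big).$$
The last sum is over ordered pairs, including $a=b$. Thus $R=\sum_{a\sim b}x_aI(w_{ab}/x_a)$, where a term with $x_a=0$ is zero if $w_{ab}=0$ and infinite otherwise. For $r\in(0,\infty]$, define the compact sets
$$\mathcal P_r=\{(x,w):R(x,w)\le\min(H(x),r)\},$$
$$\mathcal W_r=\operatorname{conv}\big\{(x_ag_b(x)+w_{ab})_{a\sim b}:(x,w)\in\mathcal P_r\big\}.$$

**Definition 5.** Let $\mathcal I_r^{CE}$ be the interval of values $\sum_aW_{aa}$ over matrices $W\in\mathcal W_r$ with $W_{aa}\le W_{ab}$ for all $a\sim b$. Define $\mathcal I_r^{CCE}$ in the same way, with the constraints $\sum_{a:a\sim b}(W_{aa}-W_{ab})\le0$ for all $b$.

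**THEOREM 4.** *The set of social costs of correlated equilibria converges to $\mathcal I^{CE}_\infty$. The set of social costs of coarse correlated equilibria converges to $\mathcal I^{CCE}_\infty$.*

We prove two lemmas in a form that also covers limited horizons. A *learning procedure* knows $g$ and $F$. In each round it chooses a profile $s$, possibly at random and using the whole history. It then observes $c_i(b,s_{-i})$ for all $i$ and $b$.

**LEMMA 3.** *Fix $\delta>0$. Whp every profile $s$ has $(x(s),w(s))$ within $\delta$ of $\mathcal P_\infty$. For finite $r$ and any learning procedure, whp every profile played in the first $\lceil e^{rN}\rceil$ rounds has $(x(s),w(s))$ within $\delta$ of $\mathcal P_r$.*

PROOF. By Lemma 1 we may restrict to $\sum|w_{ab}|\le C_0$. The points of this region at distance at least $\delta$ from $\mathcal P_r$ form a compact set. Cover it by finitely many neighborhoods $U$, each with a vector $\lambda$ and a number $\gamma>0$, such that
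$$\psi(x,w)=\sum_{a\sim b}\big(\lambda_{ab}w_{ab}-x_a\Lambda(\lambda_{ab})\big)$$
exceeds $H(x)+\gamma$ throughout $U$, or exceeds $r+\gamma$ throughout $U$. For each fixed $s$ we have $\mathbb Ee^{N\psi(x(s),w(s))}=1$.

In the first case, there are polynomially many states, and at most $e^{NH(x)}$ profiles have state $x$. By Markov's inequality, whp no profile falls in $U$.

In the second case, say that $s$ is *touched* when a profile within Hamming distance one of $s$ is first chosen. At that moment no entry of $\Xi(s)$ has been observed. So $s$ falls in $U$ with conditional probability at most $e^{-(r+\gamma)N}$. At most $mN$ profiles are touched per round, and a union bound finishes the proof. □

**LEMMA 4.** *Let $W\in\mathcal W_r$ and $\delta>0$. Whp there is a distribution $\pi$ with $|W^i_{ab}(\pi)-KW_{ab}|\le\delta$ for every player $i$ and all her strategies $a,b$. For some $r'<r$, it can be found by observing $O(e^{r'N})$ profiles.*

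PROOF. By taking finite mixtures, it suffices to treat a matrix coming from one point $(x,w)\in\mathcal P_r$. Move this point slightly towards the uniform state with $w=0$. Since $R$ is convex and $H$ is concave, we may assume that $x$ is positive and that $R(x,w)<r'<\min(H(x),r)$.

Let $\Omega$ be the set of profiles with one fixed state $x+O(1/N)$. Then $|\Omega|=e^{NH(x)+o(N)}$. Distinct members of $\Omega$ differ in at least two coordinates, so their arrays $\Xi(s)$ are independent.

Sample each member independently with probability $e^{r'N}/|\Omega|$. Call it *good* if it is sampled and $\|w(s)-w\|_\infty<\delta/(2K)$. The expected number $n_0$ of good profiles is exponentially large by Theorem 1. Let $\pi$ be uniform on the good profiles.

Fix $i,a,b$ and consider
$$\sum_{s\in\Omega}\mathbf 1\{s\text{ good},\ s_i=a\}\,\xi_i(b,s_{-i}).$$
By symmetry within the population, its mean is $n_0K\,\mathbb E[w_{ab}(s)\mid s\text{ good}]$. Its terms are independent. Splitting at $|\xi|=N$ bounds its variance by $n_0N^2+o(1)$. Similarly, the number of good profiles has mean $n_0$, the number with $s_i=a$ has mean $n_0(Kx_a+o(1))$, and both have variance at most $n_0$. Chebyshev's inequality and a union bound over $i,a,b$ prove the lemma. □

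We also need to place quantal response equilibria inside $\mathcal P_\infty$. Let $x$ be a $G$-equilibrium with $G\ne\delta_0$ and cost $v$. Let $E_a$ be the event that $a$ is cheapest in its population, and put $w_{ab}=\frac1K\mathbb E[\eta_b\mathbf 1_{E_a}]$.

For $x_a>0$, the conditional mean $\zeta_{ab}=w_{ab}/x_a$ lies in $J$. Let $\lambda_b$ attain $I(\zeta_{ab})$. By (F1) and Jensen's inequality,
$$e^{\sum_b\Lambda(\lambda_b)}\ge\mathbb Ee^{\sum_b\lambda_b\eta_b}\ge Kx_a\,e^{\sum_b\lambda_b\zeta_{ab}}.$$
The last inequality is strict if $Kx_a<1$. Taking logarithms and averaging over $a$ gives
$$R(x,w)<H(x)\quad\text{whenever }H(x)>0.\tag{7}$$
The corresponding matrix is $W_{ab}=\frac1K\mathbb E[(g_b(x)+\eta_b)\mathbf 1_{E_a}]$. It has trace $v$ and satisfies the CE constraints. For $G=F$, all $E_a$ have positive probability, so $W_{aa}<W_{ab}$ for all $a\ne b$. Call this last matrix $W^\circ$.

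PROOF OF THEOREM 4. For any $\pi$, let $W_{ab}(\pi)$ be $1/N$ times the sum of $W^i_{ab}(\pi)$ over the population of $a$. Its trace is the social cost, and
$$W_{ab}(\pi)=\mathbb E_\pi[x_a(s)g_b(x(s))+w_{ab}(s)]+O(1/N).$$
By Lemma 3, whp all these matrices are close to $\mathcal W_\infty$. If $\pi$ is an equilibrium, summing its inequalities over players gives the constraints of Definition 5. Compactness proves one inclusion.

For the other, take a feasible $W$ and mix in a small amount of $W^\circ$. This makes all nontrivial constraints strict, for both notions. With $\delta$ small enough, Lemma 4 then gives an exact equilibrium of nearly the same cost. □

### 6.2 Learning with a limited horizon

**THEOREM 5.** *Fix $r,\delta>0$, and let play last $\lceil e^{rN}\rceil$ rounds.*

*(a) There is $\delta'>0$ such that for every learning procedure, whp either some player has average regret above $\delta'$, or the average social cost is within $\delta$ of $\mathcal I_r^{CCE}$.*

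*(b) For each $v\in\mathcal I_r^{CCE}$, some procedure whp gives every player average regret at most $\delta$ and has average social cost within $\delta$ of $v$.*

PROOF. For (a), apply the first half of the preceding proof to the empirical distribution of play, using Lemma 3 with finite $r$. The CCE constraints hold up to $\delta'$, and compactness applies again.

For (b), play the profiles needed by Lemma 4, and then draw all remaining rounds independently from $\pi$. The first phase takes an exponentially small fraction of the time, and all costs are $O(\sqrt N)$. By Hoeffding's inequality, whp every empirical matrix $W^i$ is within $o(1)$ of $W^i(\pi)$. □

Part (a) covers all decentralized dynamics that learn from realized play. The procedure in (b) lets the players share observations and randomness.

## 7. SOCIAL COST GAPS IN TYPICAL GAMES

### 7.1 The equilibrium classes never collapse

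**THEOREM 6.** *For every $g$ and $F$ satisfying (A1) and (A2), there is $\gamma>0$ such that whp*
$$\text{best CE}+\gamma\le\text{best NE}\le\text{worst NE}\le\text{worst CE}-\gamma.$$

PROOF. By Theorems 2 and 4 and compactness of $\mathcal Q$, it suffices to show that $v$ is interior to $\mathcal I^{CE}_\infty$ for each $(x,v)\in\mathcal Q$. Let $G$ be a corresponding law.

Suppose that $G\ne\delta_0$ and $H(x)>0$. By (7), we can replace each $w_{ab}$ by $w_{ab}+ux_a$, for small $u$ of either sign, and stay in $\mathcal P_\infty$. This preserves the CE constraints and changes the cost to $v+u$.

Otherwise $x$ is a Wardrop equilibrium and $v=x\cdot g(x)$. This is clear if $G=\delta_0$. If $G\ne\delta_0$ and $H(x)=0$, each used strategy is almost surely cheapest, and we take expectations.

Let $x'$ mix $x$ with the uniform state, giving the latter a small weight $\epsilon$. Put $u=\pm\epsilon^{2/3}$ and $w_{ab}=x'_a\zeta_{ab}$, where
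$$\zeta_{ab}=\begin{cases}u+g_b(x)-g_b(x')&x_a>0,\\ \kappa-g_b(x')&x_a=0,\end{cases}$$
and $\kappa$ comes from (A2) for the population of $a$ at $x$. In the first case, row $a$ of the matrix is proportional to $g_b(x)+u$. In the second it is constant. So the CE constraints hold.

We have $R(x',w)=O(u^2+\epsilon)=O(\epsilon)$, while $H(x')\ge c\,\epsilon\log(1/\epsilon)$. Thus the point is feasible for small $\epsilon$. Its cost is $v+u+O(\epsilon)$, which gives values on both sides of $v$. □

In particular, the collapse proved in [13] for congestion games with small agents does not survive Gaussian noise of any fixed positive size. Theorem 5 shows that the gap takes exponential time to appear, since $\mathcal P_r$ shrinks to the noiseless set $\{w=0\}$ as $r\to0$.

### 7.2 Games with independent costs

For $h>0$, let $u^-(h)<0<u^+(h)$ be the two solutions of $I(u)=h$.

**THEOREM 7.** *Let $g$ be a constant $\mu$. The set of Nash costs converges to*
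$$\big[\mu+\mathbb E\min(\xi_1,\dots,\xi_m),\ \mu\big].$$
*For $r\in(0,\infty]$ and $h=\min(r,\log m)$,*
$$\mathcal I_r^{CE}=\mathcal I_r^{CCE}=\big[\mu+u^-(h),\ \mu+u^+(h/m)\big].$$
*The optimal social cost converges to $\mu+u^-(\log m)$. For costs uniform on $[0,1]$, in probability,*
$$\mathrm{VoL}\to\frac1{(m+1)\big(\frac12+u^-(\log m)\big)},\qquad \mathrm{PoL}\to1+2u^+\Big(\frac{\log m}m\Big).$$
*As $m\to\infty$, these limits tend to $e$ and $1$ respectively.*

PROOF. Proposition 1(b) applies, with $v_G=\mu+\mathbb E\min_b\eta_b$. This is at most $\mu$. Since the minimum is concave, averaging can only increase it, so $v_G\ge v_F$. The laws of $\vartheta\xi$ in (F4) give all intermediate values.

For $(x,w)\in\mathcal P_r$, put $u=\sum_aw_{aa}$ and $\bar u=\frac1m\sum_{a\sim b}w_{ab}$. We have $H(x)\le\log m$, so Jensen's inequality gives $I(u)\le h$ and $mI(\bar u)\le h$. The bounds $u\ge u^-(h)$ and $\bar u\le u^+(h/m)$ persist under mixtures. Summing the CCE constraints over $b$ gives $u\le\bar u$. This proves that both intervals lie in the stated range.

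For the endpoints, take $x$ uniform. The choice $w_{aa}=x_au^-(h)$, with all other entries zero, gives the lower one. The choice $w_{ab}=x_au^+(h/m)$ for all $a\sim b$ gives the upper one. Both satisfy the CE constraints. The claim about the optimum follows from Lemma 3 and Theorem 4.

For uniform costs, the expected minimum is $1/(m+1)$, the function $I$ is even, and
$$I\Big(\frac1\lambda-\frac1{e^\lambda-1}-\frac12\Big)=\log\lambda-1+\frac\lambda{e^\lambda-1}-\log(1-e^{-\lambda})\qquad(\lambda>0).$$
Letting $\lambda\to\infty$ gives $\frac12+u^-(\log m)\sim1/(em)$. Also $u^+(\log m/m)\to0$. □

Table 1 evaluates these formulas.

| $m$ | Optimum and best CCE | Best NE | Worst NE | Worst CCE | VoL | PoL |
|---|---|---|---|---|---|---|
| 2 | 0.185 | 1/3 | 1/2 | 0.732 | 1.80 | 1.46 |
| 3 | 0.123 | 1/4 | 1/2 | 0.738 | 2.04 | 1.48 |
| 4 | 0.092 | 1/5 | 1/2 | 0.732 | 2.17 | 1.46 |
| 10 | 0.037 | 1/11 | 1/2 | 0.691 | 2.47 | 1.38 |

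*Table 1: Limits as $N\to\infty$ for uniformly random games. Decimals are rounded.*

The formulas also locate the horizon at which learning can overtake every Nash equilibrium. It is $e^{rN}$ with $r=I\big(\frac1{m+1}-\frac12\big)$. For two strategies this is about $1.19^N$ rounds, in a game with $2^N$ profiles.

## 8. CONCLUSION

In random games with many players, equilibrium and learning use the noise differently. Independent mixing averages it, which produces the family of quantal response equilibria. Correlated play can select rare profiles, up to a limit set by entropy and by time. So the ratios near one seen in small random games give way to constant gaps in both directions.

Theorems 2 and 3 leave undecided the points of $\mathcal Q$ outside the closure of $\mathcal Q_0$. For Gaussian noise, these are the Wardrop equilibria that quantal response equilibria do not approach. They do not affect Theorems 4 to 7. It would also be interesting to treat noise that is correlated across players, and a number of strategies that grows with $N$.
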